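# When Is Hansen's Bound the Efficiency Bound? A Criterion via Backward Maximum Moment Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen's bound is the smallest asymptotic variance that instruments can deliver in a time series conditional moment model. We determine when it is also the semiparametric efficiency bound of the model of all stationary laws that satisfy the restrictions. At a stationary ergodic law, under smoothness, moment and nondegeneracy conditions, this happens if and only if partial sums of the efficient score are asymptotically unpredictable from *later* observations. The forecast horizon is arbitrary, and no mixing or Markov property is assumed. When the criterion holds, we construct a least favourable stationary submodel. When it fails, a correction with mean zero under every stationary law brings the variance strictly below Hansen's bound, at least along a subsequence of sample sizes. The correction is tuned to the law in question. The criterion fails in standard long-memory models. For these we obtain a closed-form variance reduction, and prove that it gives the exact efficiency bound in a Gaussian model.

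## 1 INTRODUCTION

Euler equations, asset pricing models and multi-step forecasts all lead to a conditional moment restriction (CMR): a residual has mean zero given the past. Muandet, Jitkrittum and Kübler [20] represent a CMR in a reproducing kernel Hilbert space (RKHS), and measure its violation by the maximum moment restriction (MMR). Their first assumption is that the data are strictly stationary, although their analysis uses independent samples. They suspect that minimizing the MMR is inefficient, and ask for an optimal reweighting.

For independent data, reweighting is enough. The best instrument attains the semiparametric bound [10], and kernel estimators achieve it [6, 19]. For stationary ergodic data, the variance of the best instrument was found by Hansen [15] and by Hansen, Heaton and Ogaki [17]. Whether some other estimator can do better is a separate question, noted for example in [12]. The answers we know of assume Gaussian, Markov or mixing structure (cf. Section 5).

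Our starting point is that stationarity is itself a family of moment restrictions: a function of one stretch of the sample has the same mean as that function of any other stretch. For stretches of length comparable to the sample size, these restrictions can carry first-order information. We identify exactly when they do.

* **A criterion.** Under Assumptions (A1)–(A4) below, Hansen's bound is the efficiency bound of the stationary model if and only if a time-reversed MMR of the efficient score vanishes asymptotically (Theorem 3.1). All strongly mixing laws and all reversible Markov chains meet the criterion. If alternatives need not be stationary, no criterion is needed (Proposition 3.1).

* **The gain under long memory.** Suppose an observed series has memory parameter $d\in(0,1/2)$ and long-range correlation $\rho$ with the efficient score, in the sense of (7), with $0<|\rho|<1$. Then Hansen's bound is too large by at least the factor
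$$1+\frac{1}{\pi^2(1-d)^2}\operatorname{arsinh}^2\!\Big(\frac{\rho\sin\pi d}{\sqrt{1-\rho^2}}\Big).$$
The factor is exact in a Gaussian model (Theorems 4.1 and 4.2).

Proofs are collected in Appendix A.

## 2 BACKGROUND

### 2.1 CONDITIONAL MOMENT RESTRICTIONS

Let $(Z_t)_{t\in\mathbb Z}$ take values in a Borel subset $\mathcal Z$ of a Euclidean space. Write $\mathcal F_t=\sigma(Z_j:j\le t)$, and let $\mathcal O_n=\sigma(Z_1,\dots,Z_n)$ be the sample. Fix a horizon $h\ge1$ and a measurable residual function $\psi:\mathcal Z\times\Theta\to\mathbb R^q$, where $\Theta\subseteq\mathbb R^r$ is open. The *stationary model* consists of all stationary laws under which, for some $\theta$,
$$\mathbb E[\psi(Z_t;\theta)\mid\mathcal F_{t-h}]=0. \tag{1}$$

Nothing else is imposed. In particular, if $Z_t$ stacks lags of another series, the identities between stacked coordinates are not part of the model.

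We estimate $c^\top\theta$ for a fixed vector $c$, and study efficiency at a law $P$ with parameter $\theta_0$. Unmarked expectations and norms refer to $P$. Put $\psi_t=\psi(Z_t;\theta_0)$ and $\dot\psi_t=\partial_\theta\psi(Z_t;\theta_0)$. For any random variable $y=y_0$, we write $y_t$ for its time shift.

### 2.2 HANSEN'S BOUND

An *instrument* is a bounded $\mathcal F_{-h}$-measurable vector $f\in\mathbb R^q$. Define
$$G(f)=-\mathbb E[\dot\psi_0^\top f],\qquad \sigma^2(f)=\lim_n\frac1n\mathbb E\Big(\sum_{t=1}^nf_t^\top\psi_t\Big)^2.$$
Under the usual conditions, GMM and reweighted MMR estimators of $c^\top\theta$ have normalized error $n^{-1/2}\sum_tf_t^\top\psi_t+o_P(1)$ with $G(f)=c$. *Hansen's bound* is
$$v=\inf\{\sigma^2(f):G(f)=c\}.$$

### 2.3 MAIN ASSUMPTIONS

**(A1)** $P$ is stationary and ergodic, and satisfies (1) at $\theta_0$.

**(A2)** Near $\theta_0$, $\psi$ is twice continuously differentiable in $\theta$. It and its first two derivatives are bounded there by some $F(z)$ with $\mathbb EF(Z_0)^2<\infty$.

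**(A3)** $0<v<\infty$.

Both $G$ and $\sigma$ are continuous for the norm of $L^2(F(Z_0)^2dP)$. Hence $v$ is unchanged if instruments are restricted to finitely many lags, or to the span of the Gaussian RKHSs on finitely many lags.

Let $\mathcal D$ be the space of square integrable $\mathcal F_0$-measurable variables with conditional mean zero given $\mathcal F_{-1}$. The next lemma is a form of Hansen's optimality condition [15].

**Lemma 2.1.** *Assume (A1)–(A3). There are $s\in\mathcal D$ and $\gamma_0\in\mathbb R^r$ with $\mathbb Es^2=1/v$, $c^\top\gamma_0=1$ and*
$$\mathbb E\Big[\psi_0\sum_{j=0}^{h-1}s_{-j}+\dot\psi_0\gamma_0\Bigm|\mathcal F_{-h}\Big]=0. \tag{2}$$
*Let $S_n=\sum_{t=1}^ns_t$ and $\Delta_n=n^{-1/2}\mathbb E[S_n\mid\mathcal O_n]$. Then, for every instrument with $G(f)=c$,*
$$\frac1n\Big\|\sum_{t=1}^nf_t^\top\psi_t-vS_n\Big\|_2^2\to\sigma^2(f)-v,\qquad \|\Delta_n-n^{-1/2}S_n\|_2\to0. \tag{3}$$

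We call $s$ the *efficient score*. An estimator is *Hansen-efficient* if $\sqrt n(T_n-c^\top\theta_0)=v\Delta_n+o_P(1)$. Efficiency bounds are local, so estimators may be tuned to $P$. In particular, a Hansen-efficient estimator always exists.

The last assumption is used only to construct alternatives.

**(A4)** At least one of the following holds.

(i) $\psi(\cdot;\theta)$ maps $\mathcal Z$ onto $\mathbb R^q$ for all $\theta$ near $\theta_0$.

(ii) $\sigma^2(f)>0$ for every nonzero instrument. Moreover, $s\in L^{2p}$ and $\psi_0\in L^{p'}$ for some $p\in[1,\infty)$ with $1/p+1/p'=1$.

Case (i) covers regression and instrumental variable models with an unrestricted additive outcome. The moment condition in (ii) is automatic for bounded residuals.

## 3 BACKWARD MAXIMUM MOMENT RESTRICTION

### 3.1 EFFICIENCY IN THE STATIONARY MODEL

**Definition 3.1.** A *stationary submodel* with information $J$ is a family of stationary laws $Q_{n,u}$, given for each $u\in\mathbb R$ and all large $n$, with the following properties.

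1. $Q_{n,u}$ satisfies (1) at $\theta_{n,u}=\theta_0+u\gamma/\sqrt n$, for a fixed $\gamma$ with $c^\top\gamma=1$.
2. $\limsup_n\mathbb E_{Q_{n,u}}|\psi(Z_0;\theta_{n,u})|^2<\infty$.
3. There are statistics $\Xi_n\Rightarrow\mathcal N(0,J)$ under $P$ such that, for each $u$,
$$\log\frac{dQ_{n,u}}{dP}\Big|_{\mathcal O_n}=u\Xi_n-\frac{u^2J}2+o_P(1). \tag{4}$$

The density in (4) is that of the absolutely continuous part. The second property rules out moving the parameter by undetectable outliers, as in [5].

An estimator $T_n$ is *locally unbiased* if $\sqrt n(T_n-c^\top\theta_0)$ is tight under $P$ and, for every stationary submodel and every $u$, all weak limit points of $\sqrt n(T_n-c^\top\theta_{n,u})$ under $Q_{n,u}$ have mean zero. Regular estimators with a centred limit have this property.

There are two natural versions of the efficiency bound:

* $\underline v$ is the supremum of the Cramér–Rao bounds $1/J$ over stationary submodels, or zero if there are none.
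* $\overline v$ is the infimum of the second moments of weak limit points of $\sqrt n(T_n-c^\top\theta_0)$ under $P$, over locally unbiased estimators.

Stationarity supplies the following control variates. A *shift contrast* is a sequence
$$D_n=\phi_n(Z_{\ell+1},\dots,Z_{\ell+k})-\phi_n(Z_1,\dots,Z_k),$$
where $k$ and $\ell$ may depend on $n$, $k+\ell\le n$, and $\sup_n\mathbb E\phi_n^2<\infty$.

**Lemma 3.1.** *Assume (A1)–(A3). If $T_n$ is Hansen-efficient and $D_n$ is a shift contrast, then $T_n+D_n/\sqrt n$ is locally unbiased. Moreover, $\underline v\le\overline v\le v$.*

### 3.2 THE CRITERION

The sum $S_n$ is uncorrelated with every bounded function of earlier observations. We measure how far this fails for later ones.

**Definition 3.2.** For integers $n,K\ge1$, the *backward maximum moment restriction* is
$$\mathbb B_{n,K}=\sup_{|\phi|\le1}\frac{\mathbb E[S_n\,\phi(Z_{n+1},\dots,Z_{n+Kn})]}{\sqrt n},\qquad \mathbb B_K=\limsup_n\mathbb B_{n,K}. \tag{5}$$

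**Theorem 3.1.** *Under (A1)–(A4), the following are equivalent.*

*(a) $\mathbb B_K=0$ for every $K$.*

*(b) There is a stationary submodel, consisting of ergodic laws, with $\Xi_n=\Delta_n$ and $J=1/v$.*

*(c) $\underline v=v$.*

*(d) $\overline v=v$.*

*Under (A1)–(A3) alone, for every $K$,*
$$\overline v\le v-\frac{v^2\,\mathbb B_K^2}{4(K+1)}. \tag{6}$$
*This variance, or a smaller one, is reached along a subsequence by adding to a Hansen-efficient estimator a bounded correction whose mean is exactly zero under every stationary law.*

Under (b), the Hájek–Le Cam theorems apply [23, Section 3.11]. The limit law of every regular estimator is $\mathcal N(0,v)$ convolved with another law. For bowl-shaped losses, the local asymptotic minimax risk of every estimator is at least that of $\mathcal N(0,v)$.

When (a) fails, the correction lowers the variance without changing the bias at any sample size or stationary law. By (3), it also takes any GMM estimator with $\sigma^2(f)$ close enough to $v$ strictly below $v$.

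The explanation is that a stationary alternative must perturb the dates before the sample as well. If the sample retains a trace of the scores at those dates, that trace is evidence about $\theta$.

**Corollary 3.1.** *Under (A1)–(A4), statements (a)–(d) hold if $P$ is strongly mixing, at any rate. They also hold if $P$ is a reversible Markov chain, mixing or not.*

Any gain over Hansen's bound comes from maintaining stationarity, as the next result shows.

**Proposition 3.1.** *Under (A1)–(A4), there are laws $Q_{n,u}$ of $(Z_1,\dots,Z_n)$, not necessarily stationary, that satisfy (4) with $J=1/v$. Under them, with $\theta_{n,u}=\theta_0+u\gamma_0/\sqrt n$, each residual $\psi(Z_t;\theta_{n,u})$ has mean zero given $Z_1,\dots,Z_{t-h}$, and the residuals have bounded average second moment.*

## 4 EFFICIENCY UNDER LONG MEMORY

Let $V_t$ be a square integrable function of $Z_t$. Suppose that, for some $d\in(0,1/2)$ and $0<|\rho|<1$,
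$$\operatorname{Var}\Big(\sum_{t=1}^nV_t\Big)\sim\frac{n^{1+2d}}{\Gamma(2+2d)\cos\pi d},\qquad \sqrt v\,\mathbb E[V_js_0]\sim\rho\,\frac{j^{d-1}}{\Gamma(d)} \tag{7}$$
as $n,j\to\infty$. The constant in the first condition only fixes the scale of $V$. Define
$$\beta=\frac1\pi\operatorname{arsinh}\frac{|\rho|\sin\pi d}{\sqrt{1-\rho^2}},\qquad \mathcal V_*=\Big(1+\frac{\beta^2}{(1-d)^2}\Big)^{-1}.$$

**Theorem 4.1.** *Assume (A1)–(A3) and (7). For every $\varepsilon>0$ there is a shift contrast with $\lim_n\mathbb E(v\Delta_n+D_n)^2\le v\mathcal V_*+\varepsilon$. In particular, $\overline v\le v\mathcal V_*<v$.*

The process need not be Gaussian or linear. The following model shows that the constant is best possible. Let $(\epsilon_t,\eta_t)$ be i.i.d. centred Gaussian pairs with unit variances and correlation $\rho$. Let $\sum_j\pi_jz^j=(1-z)^{-d}$, and set
$$Y_t=\theta_0+\epsilon_t,\quad V_t=\sum_{j\ge0}\pi_j\eta_{t-j},\quad Z_t=(Y_t,V_t),\quad \psi(Z_t;\theta)=Y_t-\theta, \tag{8}$$
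with $h=c=1$. Here $\sigma^2(f)=\mathbb Ef^2$ and $G(f)=\mathbb Ef$. Thus $v=1$, $s_t=\epsilon_t$, and the sample mean is Hansen-efficient. Condition (7) holds by the standard asymptotics of fractional noise.

**Theorem 4.2.** *At the law (8), with $0<d<1/2$ and $0<|\rho|<1$,*
$$\underline v=\overline v=\mathcal V_*.$$
*The bound is attained by a stationary submodel. It is also attained by a linear estimator that depends only on $(d,\rho)$ and is exactly unbiased under every law in the stationary model with finite means.*

Since $\mathcal V_*\to0$ as $|\rho|\to1$, the best instrument can be inefficient by an arbitrarily large factor.

## 5 RELATED WORK

**Kernel estimators.** Optimal weighting of a continuum of moments goes back to Carrasco and Florens [8]. Efficient kernel estimators for independent data appear in [6, 19]. Li, Lu and Song [21] treat estimation and testing together, also for independent data.

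**Efficiency bounds in time series.** The bound $v$ is due to [15, 17] and is surveyed in [2]. It has been identified with the semiparametric bound for linear Gaussian models [16] and for Markov models [24, 9]. The closest work is the recent preprint [26], which derives convolution and minimax bounds for moment restriction models from strongly mixing stationary experiments. We claim no priority for the strongly mixing case. To our knowledge, the necessary and sufficient condition and the constant $\mathcal V_*$ are new.

**Gains from persistence.** Adenstedt [1] showed that the sample mean of a long-memory series is inefficient. In (8), by contrast, the averaged series is i.i.d. Fama and French [13] and Avdis and Wachter [4] sharpen estimates of the equity premium by using the stationarity of a persistent valuation ratio. Shift contrasts generalize that idea, and Theorem 3.1 says when it matters to first order.

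**Tools.** Lemma 2.1 uses Gordin's martingale approximation [14]. Condition (a) is a time-reversed, finite-window relative of the conditions for the conditional central limit theorem in [11, 25]. The argument for reversible chains follows Kipnis and Varadhan [18]. Concatenating independent blocks with a random phase is a standard device of ergodic theory. Wiener–Hopf factorization in logarithmic time was applied to fractional Brownian motion in [22].

## 6 EXAMPLES

**A persistent predictor.** In (8), think of $Y$ as a return and $V$ as a valuation ratio. For $d=0.4$, the efficiency bound is $0.76$ times Hansen's bound when $|\rho|=0.8$, and $0.53$ times when $|\rho|=0.95$.

**Long-memory volatility with leverage.** Take $(\epsilon_t,\eta_t)$ as above, with correlation $\rho_0$, $0<|\rho_0|<1$. Observe only $Y_t=\theta_0+\varsigma_t\epsilon_t$, where $\log\varsigma_t=\sum_{j\ge1}\pi_j\eta_{t-j}$. For the residual $Y_t-\theta$ and $h=1$, the efficient score is $s_t=\omega_t\varsigma_t\epsilon_t$, with $\omega_t=1/\mathbb E[\varsigma_t^2\mid\mathcal F_{t-1}]$.

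The series $V_t=\log|Y_t-\theta_0|$ has $\mathbb E[V_js_0]=\pi_j\rho_0\mathbb E[\omega_0\varsigma_0]$ for $j\ge1$. So (7) holds with $\rho=\rho_0\mathbb E[\omega_0\varsigma_0]/\|\omega_0\varsigma_0\|_2$. Weighted least squares with the true conditional variances is therefore inefficient.

**A Markov chain that records its past.** Let $Z_t=(Z_{t-1}+B_t)/2$ with i.i.d. fair bits $B_t$, the non-mixing autoregression of [3]. Take $\psi(z;\theta)=\mathbf 1\{z\ge1/2\}-\theta$ and $h=c=1$. Then (A1)–(A4) hold and $v=1/4$.

**Proposition 6.1.** *In this example, for every $K$ there is an estimator with $\sqrt n(T_n-\theta_n)\Rightarrow\mathcal N(0,1/(4K))$ under every sequence of stationary laws that satisfy (1) at $\theta_n\to1/2$ and are contiguous to $P$ on $\mathcal O_n$. Hence $\underline v=\overline v=0$.*

## 7 CONCLUSION

Under (A1)–(A4), optimal instruments exhaust the information in a stationary CMR model exactly when the backward MMR of the efficient score vanishes. Long memory gives natural cases in which it does not.

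Three questions remain open when the criterion fails. We have computed the bound only in particular models. Our corrections are tuned to $P$, and we do not know how generally they can be learned from data. Finally, the general improvement concerns the variance of locally unbiased estimators, and we do not claim that it always lowers the local minimax risk.

# Appendix

## A Proofs

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$ and $\Pi_t=\mathbb E_t-\mathbb E_{t-1}$. We use the functional central limit theorem for stationary ergodic square integrable martingale differences [7, Section 18].

### A.1 Proof of Lemma 2.1

For an instrument $f$, let $M_f=\sum_{j=0}^{h-1}\Pi_0(f_j^\top\psi_j)\in\mathcal D$. By (1), $f_t^\top\psi_t=\sum_{j=0}^{h-1}\Pi_{t-j}(f_t^\top\psi_t)$. Hence $\sum_{t=1}^n(f_t^\top\psi_t-M_{f,t})$ is bounded in $L^2$, and $\sigma^2(f)=\mathbb EM_f^2$. For $y\in\mathcal D$, stationarity gives
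$$\mathbb E[M_fy]=\mathbb E[f^\top Ay],\qquad Ay:=\mathbb E_{-h}\Big[\psi_0\sum_{j=0}^{h-1}y_{-j}\Big]. \tag{9}$$

Let $vs$ be the element of least norm in the closure of the affine set $\{M_f:G(f)=c\}$. Then $\mathbb E(vs)^2=v$, and $s\perp M_f$ whenever $G(f)=0$. Therefore $\mathbb E[M_fs]=\gamma_0^\top G(f)$ for some $\gamma_0$ and all $f$. Taking $G(f)=c$ gives $c^\top\gamma_0=1$, and (9) gives (2).

The first limit in (3) is Pythagoras' theorem. For the second, take $f$ depending on finitely many lags, with $\sigma^2(f)$ arbitrarily close to $v$. All but boundedly many terms of $\sum_{t=1}^nf_t^\top\psi_t$ are then $\mathcal O_n$-measurable. ∎

### A.2 Proof of Lemma 3.1

Fix a stationary submodel. By (4), $Q_{n,u}$ is contiguous to $P$ on $\mathcal O_n$, so $o_P(1)$ statistics can be ignored. Let $R_n=\sqrt n(T_n-c^\top\theta_0)$ be bounded in $L^2(P)$. By Le Cam's third lemma, unbiasedness along this submodel means
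$$\mathbb E\big[R\,e^{u\Xi-u^2J/2}\big]=u\quad\text{for all }u, \tag{10}$$
for every joint limit point $(R,\Xi)$ of $(R_n,\Xi_n)$ under $P$. The Cauchy–Schwarz inequality gives a *closure property*: if each sequence $R^k_n$ satisfies (10) and $\lim_k\limsup_n\|R_n^k-R_n\|_2=0$, then $R_n$ satisfies (10).

Let $f$ depend on finitely many lags, with $G(f)=c$. Summing over the dates at which $f_t$ is observed, put $R_n^f=n^{-1/2}\sum_tf_t^\top\psi_t$. By (A2) and the ergodic theorem,
$$R_n^f-u=n^{-1/2}\sum_tf_t^\top\psi(Z_t;\theta_{n,u})+o_P(1).$$
Under $Q_{n,u}$, the summands are centred, have bounded variance, and are uncorrelated at lags of $h$ or more. So the normalized sum is uniformly integrable and its limit points are centred. Thus $R_n^f$ satisfies (10). By (3) and the closure property, so does $v\Delta_n$.

The two terms of a shift contrast have the same law under $Q_{n,u}$. Their limits are integrable, by the third lemma and Cauchy–Schwarz. Their difference therefore has limiting mean zero. This proves the first assertion, and also $\overline v\le v$.

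Finally, let $R$ be a limit point with $\mathbb ER^2<\infty$ for any locally unbiased estimator. Along a further subsequence, (10) holds. Differentiating at $u=0$ gives $\mathbb E[R\Xi]=1$, so $\mathbb ER^2\ge1/J$. ∎

### A.3 Proof of Theorem 3.1

We have (b)⇒(c)⇒(d) by Lemma 3.1, and (d)⇒(a) follows from (6). It remains to prove (6) and (a)⇒(b).

**Proof of (6).** Let $N=(K+1)n$. Let $\phi$ attain the supremum in (5), as the sign of the relevant conditional expectation does. Put
$$D_N=\phi(Z_{n+1},\dots,Z_N)-\phi(Z_1,\dots,Z_{Kn}),$$
and use no correction at other sample sizes. Stationarity and then the martingale property give
$$\mathbb E[\phi(Z_{n+1},\dots,Z_N)(S_N-S_n)]=\mathbb E[\phi(Z_1,\dots,Z_{Kn})S_{Kn}]=\mathbb E[\phi(Z_1,\dots,Z_{Kn})S_N].$$
Hence $\mathbb E[D_N\Delta_N]=\mathbb B_{n,K}/\sqrt{K+1}$. Since $|D_N|\le2$,
$$\mathbb E(v\Delta_N-\lambda D_N)^2\le v-\frac{2\lambda v\,\mathbb B_{n,K}}{\sqrt{K+1}}+4\lambda^2.$$
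Take $\lambda=v\mathbb B_K/(4\sqrt{K+1})$ and a subsequence along which $\mathbb B_{n,K}\to\mathbb B_K$. Lemma 3.1 and Fatou's lemma give (6).

**Proof of (a)⇒(b).** Set $Q_{n,0}=P$ and fix $u\ne0$. Write $\delta=u/\sqrt n$ and $\theta_\delta=\theta_0+\delta\gamma_0$. We tilt $P$ so that (1) nearly holds at $\theta_\delta$, repair the error, and make the result stationary. Condition (a) enters only through Step 4.

**Step 1: the tilt.** We construct $w=w^\delta\in\mathcal D$ with $|w|\le1/2$ and $\|w-\delta s\|_2=o(\delta)$, such that
$$\zeta:=\mathbb E_{-h}\Big[\psi(Z_0;\theta_\delta)\prod_{j=0}^{h-1}(1+w_{-j})\Big]$$
has $\|\zeta\|_1=o(\delta)$ under (A4)(i), and $\|\zeta\|_1=o(\delta^2)$ under (A4)(ii).

Let $\bar w=\Pi_0[\delta s\,\mathbf 1\{|\delta s|\le1/8\}]$. In case (i) take $w=\bar w$ and expand the product. The first-order terms are $\psi(Z_0;\theta_\delta)-\psi_0$ and $\psi_0w_{-j}$. Divided by $\delta$ they converge in $L^1$, and the conditional means of their limits cancel by (2). Every higher term is a first-order term times a bounded factor that tends to zero in probability. It is therefore $o(\delta)$ in $L^1$.

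In case (ii), dominated convergence gives $\|\bar w-\delta s\|_{2p}=o(\delta)$ and $\|\bar w-\delta s\|_p=o(\delta^2)$. The second estimate uses $|\delta s|\le8\delta^2s^2$ on $\{|\delta s|>1/8\}$. Take $w=\bar w+\delta^2y$ with $y\in\mathcal D$ bounded. By Hölder's inequality and (A2), the second-order terms divided by $\delta^2$ converge in $L^1$. Higher terms are negligible as before. Thus, in $L^1$,
$$\delta^{-2}\zeta\to Ay+\mathbb E_{-h}\Big[\tfrac12\ddot\psi_0[\gamma_0,\gamma_0]+\dot\psi_0\gamma_0\sum_js_{-j}+\psi_0\sum_{i<j}s_{-i}s_{-j}\Big],$$
where $i,j$ range over $0,\dots,h-1$.

The vectors $Ay$ with $y$ bounded are dense in $L^1(\mathcal F_{-h};\mathbb R^q)$. Indeed, bounded elements are dense in $\mathcal D$, so by (9) an instrument $f$ that annihilates all these vectors has $M_f=0$. Then $f=0$ by (A4)(ii). The displayed limit can therefore be made arbitrarily small. Letting $y$ vary slowly enough with $\delta$ finishes the construction.

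Put $\Lambda_{(i,j]}=\prod_{i<t\le j}(1+w_t)$, which has conditional mean one given $\mathcal F_i$. For deterministic intervals of length $O(n)$,
$$\log\Lambda_{(i,j]}=\delta\sum_{i<t\le j}s_t-\frac{\delta^2(j-i)}{2v}+o_P(1). \tag{11}$$
To see this, expand the logarithm. Both $\sum(w_t-\delta s_t)$ and $\sum(w_t-\delta s_t)^2$ are $o_P(1)$, as is $\max|\delta s_t|$, and the ergodic theorem applies to $s_t^2$. By the central limit theorem, every weak limit point of $\Lambda_{(i,j]}$ has mean one. Hence every such sequence of products is uniformly integrable.

**Step 2: laws with a prescribed residual mean.** We find a radius $\kappa=\kappa_\delta$ and laws $\nu_x$ on $\mathcal Z$, measurable in $x$ for $|x|\le\kappa$, such that
$$\int\psi(z;\theta_\delta)\,d\nu_x=x,\qquad\int|\psi(z;\theta_\delta)|^2d\nu_x\le C(1+\kappa|x|).$$

In case (i), let $\kappa=1/|\delta|$. For each coordinate $i$, put mass $|x_i|/(\sqrt q\kappa)$ at a point whose residual is $\operatorname{sign}(x_i)\sqrt q\kappa$ times the $i$th unit vector. Put the remaining mass at a point with residual zero.

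In case (ii), constant instruments show that $\mathbb E\psi_0\psi_0^\top$ is invertible. Truncating and centring $\psi_0$ gives a bounded centred $\chi(Z_0)$ with $\mathbb E[\psi_0\chi^\top]$ invertible. Let $\nu_x$ have density
$$1+\chi^\top\big(\mathbb E[\psi(Z_0;\theta_\delta)\chi^\top]\big)^{-1}\big(x-\mathbb E\psi(Z_0;\theta_\delta)\big)$$
with respect to the law of $Z_0$. This lies in $[0,2]$ for a small fixed $\kappa$ and small $\delta$.

In both cases Step 1 gives
$$n\|\zeta\|_1/\kappa\to0,\qquad\kappa\|\zeta\|_1\to0. \tag{12}$$

**Step 3: a segment that satisfies the restriction exactly.** Fix $K$ and let $N=Kn$. Draw $(Z_t)$ from $\tilde Q=\Lambda_{(1-h,N]}P$. Then $\mathbb E_{\tilde Q}[\psi(Z_t;\theta_\delta)\mid\mathcal F_{t-h}]=\zeta_t$ for $1\le t\le N$.

Let $e_t=\mathbb E_{t-h}F(Z_t)^2+\kappa|\zeta_t|$. Call $t$ *good* if $\sum_{j=1}^te_j\le N(1+\mathbb EF^2)$. Define
$$(p_t,x_t)=\begin{cases}\Big(\dfrac{|\zeta_t|}{\kappa+|\zeta_t|},\ -\kappa\dfrac{\zeta_t}{|\zeta_t|}\Big)&t\text{ good},\\[2mm](1,0)&\text{otherwise},\end{cases}$$
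with $0/0=0$. These variables are $\mathcal F_{t-h}$-measurable, and $(1-p_t)\zeta_t+p_tx_t=0$.

Using independent uniform variables, toss a coin with success probability $p_t$ at each date. Let $\tau$ be the first success. Set $Z'_t=Z_t$ for $t<\tau$, draw $Z'_\tau$ from $\nu_{x_\tau}$, and draw all later values independently from $\nu_0$.

Let $\mathcal G_t$ be generated by $\mathcal F_{t-h}$ and the auxiliary randomness of dates before $t$. It determines $Z'_1,\dots,Z'_{t-h}$ and the event $\{\tau<t\}$. Given $\mathcal G_t$, the mean of $\psi(Z'_t;\theta_\delta)$ is zero on $\{\tau<t\}$, and is $(1-p_t)\zeta_t+p_tx_t=0$ on the complement. Hence
$$\psi(Z'_t;\theta_\delta)\text{ has mean zero given }Z'_1,\dots,Z'_{t-h},\qquad1\le t\le N. \tag{13}$$

Since $1+w_t\le3/2$, and $p_t\kappa^2\le\kappa|\zeta_t|$ at good dates, the conditional second moment is at most $C'(1+e_t\mathbf 1\{t\text{ good}\})$. So the average second moment over the segment is bounded by a constant that does not depend on $n$ or $K$.

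If $(Z_t)$ were drawn from $P$, the probability of $\{\tau\le N\}$ would be at most $N\|\zeta\|_1/\kappa+P(N\text{ is not good})$. This tends to zero by (12) and the ergodic theorem. By uniform integrability of $\Lambda_{(1-h,N]}$, the probability also tends to zero under $\tilde Q$.

Consequently, uniformly in $0\le i\le N-n$, the law of $(Z'_{i+1},\dots,Z'_{i+n})$ is within $o(1)$ in total variation of the law with $P$-density
$$\mathbb E[\Lambda_{(-m,n]}\mid\mathcal O_n],\qquad m=i+h-1. \tag{14}$$
Here we shifted time by $i$ and integrated out the factors after the window.

**Step 4: the sample forgets the earlier tilt.** We show that (a) implies
$$\big\|\mathbb E[\Lambda_{(-m_n,0]}\mid\mathcal O_n]-1\big\|_1\to0\quad\text{whenever }m_n=O(n). \tag{15}$$

Let $\phi_n$ be the sign of the variable inside the norm. Put $W_n(x)=n^{-1/2}\sum_{-\lfloor nx\rfloor<t\le0}s_t$. On bounded intervals, $W_n$ is the time reversal of a martingale partial sum process. Passing to subsequences, we may therefore assume that $m_n/n\to x_0$ and $(\phi_n,W_n)\Rightarrow(\phi,W)$, where $W$ is a Brownian motion with variance $1/v$ per unit time.

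Fix $0\le y_1,\dots,y_k\le x<x'$ and a bounded Lipschitz function $g$. By (3), the variable $g(\phi_n,W_n(y_1),\dots,W_n(y_k))$ is within $o(1)$ in $L^2$ of a bounded function of $\{Z_t:-\lfloor nx\rfloor<t\le n\}$. The increment $W_n(x')-W_n(x)$ sums the scores over the immediately preceding block, whose length is of order $n$. By (a), the expectation of their product tends to zero. The increments are bounded in $L^2$, so
$$\mathbb E\big[(W(x')-W(x))\,g(\phi,W(y_1),\dots,W(y_k))\big]=0.$$

Thus $W$ remains a martingale when its filtration is enlarged by $\phi$ at time zero. It is continuous with quadratic variation $x/v$. By Lévy's characterization it is a Brownian motion in the enlarged filtration, and so it is independent of $\phi$. Now (11) and uniform integrability give
$$\mathbb E[\phi_n(\Lambda_{(-m_n,0]}-1)]\to\mathbb E\big[\phi\,(e^{uW(x_0)-u^2x_0/(2v)}-1)\big]=0.$$
This is (15).

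Let $L_n=\mathbb E[\Lambda_{(0,n]}\mid\mathcal O_n]$. By (3) and (11), the uniformly integrable sequence $\Lambda_{(0,n]}$ is within $o_P(1)$ of an $\mathcal O_n$-measurable one. Hence
$$\|\Lambda_{(0,n]}-L_n\|_1\to0,\qquad\log L_n=u\Delta_n-u^2/(2v)+o_P(1).$$
For fixed $C$, the variable $\Lambda_{(-m_n,0]}(\Lambda_{(0,n]}-L_n)\mathbf 1\{L_n\le C\}$ is uniformly integrable and is $o_P(1)$. Since $L_n$ is tight, (15) yields
$$\mathbb E[\Lambda_{(-m_n,n]}\mid\mathcal O_n]=L_n\,\mathbb E[\Lambda_{(-m_n,0]}\mid\mathcal O_n]+o_P(1)=L_n+o_P(1).$$
Both ends are uniformly integrable, so their difference tends to zero in $L^1$. As $m_n$ was arbitrary, the densities (14) approach $L_n$ uniformly in $i$.

**Step 5: stationarity.** Concatenate independent copies of $(Z'_1,\dots,Z'_N)$, and shift time by an independent uniform element of $\{0,\dots,N-1\}$. The resulting law $Q_n^K$ is stationary. It is ergodic, being a factor of a tower of constant height over a Bernoulli shift.

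Conditioning on the shift and on earlier segments, (13) shows that $Q_n^K$ satisfies (1) at $\theta_\delta$. Its residual second moment is bounded uniformly in $n$ and $K$.

The sample lies within one segment with probability at least $1-1/K$. By Steps 3 and 4, the total variation distance on $\mathcal O_n$ between $Q_n^K$ and $L_nP$ is at most $1/K+o(1)$. Set $Q_{n,u}=Q_n^{K_n}$, with $K_n\to\infty$ so slowly that this distance tends to zero. Then (4) holds with $\Xi_n=\Delta_n$ and $J=1/v$. ∎

### A.4 Proof of Corollary 3.1

Let $\phi$ be as in (5). If $P$ has strong mixing coefficients $\alpha(\ell)$, split $S_n$ at date $n-\ell$. The covariance inequality for mixing variables gives $|\mathbb E[S_n\phi]|\le C(\sqrt{n\alpha(\ell)}+\sqrt\ell)$. Divide by $\sqrt n$, and let $n\to\infty$ and then $\ell\to\infty$.

Now let $P$ be a Markov chain with self-adjoint transition operator $\mathsf T$, and put $\xi(Z_0)=\mathbb E[s_0\mid Z_0]$. For every $g\in L^2$,
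$$|\langle\xi,g\rangle|=\big|\mathbb E[s_0(g(Z_0)-\mathsf Tg(Z_{-1}))]\big|\le\|s\|_2\,\|(1-\mathsf T^2)^{1/2}g\|_2.$$
So $\xi=(1-\mathsf T^2)^{1/2}\xi'$ for some $\xi'\in L^2$. Let $\mu$ be the spectral measure of $\xi'$. With $g(Z_n)=\mathbb E_n\phi$, we have $\mathbb E[S_n\phi]=\sum_{j=0}^{n-1}\langle\xi,\mathsf T^jg\rangle$. Therefore
$$\mathbb B_{n,K}^2\le\int_{[-1,1]}\frac{1-\lambda^2}n\Big(\sum_{j=0}^{n-1}\lambda^j\Big)^2d\mu(\lambda).$$
The integrand is at most $4$ and tends to zero pointwise. ∎

### A.5 Proof of Proposition 3.1

Use the segment of Step 3 with $K=1$. Then $m=h-1$ in (14). For this fixed $m$, (15) holds without (a), because $\Lambda_{(1-h,0]}\to1$ in $L^1$. The rest of Step 4 gives (4). ∎

### A.6 Proof of Theorem 4.1

We first solve the limiting variance problem. For real $a,b\in L^2(0,1)$, define
$$g(x)=\frac1{\Gamma(d)}\int_0^1(t-x)_+^{d-1}b(t)\,dt,\qquad \mathcal V(a,b)=\int_0^1(a^2+2\rho ag)+\int_{\mathbb R}g^2.$$
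With $\hat b(\omega)=\int e^{i\omega t}b(t)dt$, we have $\hat g=(i\omega)^{-d}\hat b$. Since $2d<1$, the form $\mathcal V$ is continuous on $L^2(0,1)^2$.

**Lemma A.1.** *The infimum of $\mathcal V(a,b)$ subject to $\int a=1$ and $\int b=0$ is $\mathcal V_*$.*

*Proof.* For $t,y>0$, the beta integral gives
$$\int_0^t\frac{x^{-d}(t-x)^{d-1}}{x+y}\,dx=\frac{\pi}{\sin\pi d}\,y^{-d}(t+y)^{d-1}.$$
Hence the values of $g$ on the negative axis are determined by those on $(0,1)$:
$$g(-y)=Hg(y):=\frac{\sin\pi d}\pi\int_0^1\frac{(y/x)^d}{x+y}\,g(x)\,dx.$$
Similarly, $\int_0^1x^{-d}g=\Gamma(1-d)\int b$. Minimizing over $a$ leaves
$$\Big(1+\rho\int_0^1g\Big)^2+\mathcal Q(g),\qquad\mathcal Q(g)=(1-\rho^2)\int_0^1g^2+\int_0^\infty(Hg)^2. \tag{16}$$

The unitary substitution $g\mapsto e^{-t/2}g(e^{-t})$ turns $H$ into convolution with the integrable function $\frac{\sin\pi d}{\pi}e^{-dt}/(2\cosh(t/2))$. Its Fourier multiplier has squared modulus $\sin^2\pi d/(\cosh^2\pi\tau-\sin^2\pi d)$. In particular, $H$ is bounded.

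The map $b\mapsto g|_{(0,1)}$ has dense range, because its adjoint is the injective Abel operator. So we may minimize (16) over all $g\in L^2(0,1)$ with $\int_0^1x^{-d}g=0$.

The transform $\tilde g(z)=\int_0^1x^{z-1/2}g(x)dx$ is an isometry onto the Hardy space $H^2$ of the right half-plane, and
$$\mathcal Q(g)=\frac1{2\pi}\int\Phi(\tau)|\tilde g(i\tau)|^2d\tau,\qquad\Phi(\tau)=(1-\rho^2)\frac{\cosh^2\pi\tau+\sinh^2\pi\beta}{\cosh^2\pi\tau-\sin^2\pi d}.$$
By the reflection formula, $\Phi(\tau)=|\Phi_+(i\tau)|^2$, where
$$\Phi_+(z)=\sqrt{1-\rho^2}\,\frac{\Gamma(\frac12+z+d)\,\Gamma(\frac12+z-d)}{\Gamma(\frac12+z+i\beta)\,\Gamma(\frac12+z-i\beta)}.$$
Both $\Phi_+$ and its reciprocal are analytic on $\operatorname{Re}z\ge0$, and are bounded there by Stirling's formula. Thus $U=\Phi_+\tilde g$ ranges over $H^2$, and $\mathcal Q(g)=\|U\|^2$. The constraint becomes $U(\frac12-d)=0$.

Evaluation at $\frac12$ has norm one on $H^2$. Dividing out the Blaschke factor at $\frac12-d$ gives the sharp inequality
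$$|U(\tfrac12)|\le\frac d{1-d}\|U\|.$$
Equality holds for a function that is real on the real axis, and hence for a real $g$. Also,
$$\Phi_+(\tfrac12)=\sqrt{1-\rho^2}\,\frac{\pi d}{\sin\pi d}\,\frac{\sinh\pi\beta}{\pi\beta}=\frac{|\rho|d}\beta.$$
So among feasible $g$ with $\rho\int_0^1g=\rho\tilde g(\frac12)=x$, the least value of $\mathcal Q$ is $x^2(1-d)^2/\beta^2$. Minimizing $(1+x)^2+x^2(1-d)^2/\beta^2$ over $x$ gives $\mathcal V_*$. ∎

By continuity, there are feasible step functions $a,b$ on $M$ equal cells with $v\mathcal V(a,b)\le v\mathcal V_*+\varepsilon$. Let $a_j,b_j$ be their values. Form $M$ consecutive blocks of length $\ell=\lfloor n/M\rfloor$. Let $U_j$ be the statistic $\mathbb E[S_\ell\mid\mathcal O_\ell]$ evaluated on block $j$, and let $U'_j$ be the sum of $V_t-\mathbb EV_0$ over that block. Put
$$D_n=\frac v{\sqrt n}\sum_j(a_j-1)U_j+\frac{\sqrt v}{n^{1/2+d}}\sum_jb_jU'_j.$$
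Each set of coefficients sums to zero. Summation by parts therefore writes $D_n$ as a function of blocks $2,\dots,M$ minus the same function of blocks $1,\dots,M-1$. That function is bounded in $L^2$, so $D_n$ is a shift contrast.

By (3), up to $o(1)$ in $L^2$,
$$v\Delta_n+D_n=\frac v{\sqrt n}\sum_ta(t/n)s_t+\frac{\sqrt v}{n^{1/2+d}}\sum_tb(t/n)(V_t-\mathbb EV_0).$$
The first term has limiting variance $v\int a^2$. Since $\mathbb E[V_js_0]=0$ for $j<0$, condition (7) shows that the covariance of the two terms tends to $v\rho\int ag$.

If $b$ is the indicator of an interval of length $x$, Plancherel's theorem gives $\int g^2=x^{1+2d}/(\Gamma(2+2d)\cos\pi d)$. By (7) and polarization, the second term therefore has limiting variance $v\int g^2$. The total is $v\mathcal V(a,b)$, and Lemma 3.1 completes the proof. ∎

### A.7 Proof of Theorem 4.2

Consider the linear estimators
$$n^{-1}\sum_{t=1}^na_tY_t+n^{-1-d}\sum_{t=1}^nb_tV_t,\qquad \sum_ta_t=n,\quad\sum_tb_t=0.$$
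They are unbiased under every law in the stationary model with finite means. Let $T_n^*$ be the one with least variance under $P$, and denote that variance by $v_n/n$. The corrected sample means of Section A.6 belong to this class, so $\limsup v_n\le\mathcal V_*$.

**Convergence of $v_n$.** For the optimal weights, put $\hat a_n(\omega)=n^{-1}\sum_ta_te^{i\omega t/n}$, and define $\hat b_n$ likewise. Let $A_n(\omega)=[n(1-e^{-i\omega/n})]^{-d}$. Then
$$v_n=\frac1{2\pi}\int_{-n\pi}^{n\pi}\Big(|\hat a_n|^2+2\rho\operatorname{Re}\big(\overline{\hat a_n}A_n\hat b_n\big)+|A_n\hat b_n|^2\Big)d\omega. \tag{17}$$
The integrand is at least $(1-|\rho|)(|\hat a_n|^2+|\omega|^{-2d}|\hat b_n|^2)$.

View the weights as step functions on $(0,1]$. Their Fourier transforms are $\hat a_n$ and $\hat b_n$ multiplied by $e^{-i\omega/(2n)}\operatorname{sinc}(\omega/(2n))$, where $\operatorname{sinc}x=\sin x/x$. We have $\sum_k\operatorname{sinc}^2(x+k\pi)=1$, and $|\omega+2\pi nk|\ge|\omega|$ for $|\omega|\le n\pi$. So the two sequences of step functions are bounded in $L^2(0,1)$ and in the Sobolev space $H^{-d}(\mathbb R)$, respectively.

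Take weak limits $a$ and $b$ along a subsequence realizing $\liminf v_n$. All supports lie in $[0,1]$, so the Fourier transforms converge pointwise. In particular, $\hat a(0)=1$ and $\hat b(0)=0$. Since $A_n\to(i\omega)^{-d}$, Fatou's lemma in (17) gives $\liminf v_n\ge\mathcal V(a,b)$, with $\mathcal V$ read in the Fourier domain. It also gives $|\omega|^{-d}\hat b\in L^2$.

Contracting the support of $b$ towards $1/2$ and then mollifying approximates $b$, in the norm $\||\omega|^{-d}\hat b\|_2$, by smooth functions on $(0,1)$ with integral zero. Lemma A.1 thus gives $\mathcal V(a,b)\ge\mathcal V_*$. Hence $v_n\to\mathcal V_*$.

**The submodel.** Let $\Sigma$ be the covariance matrix of the sample, which is nonsingular because $|\rho|<1$. Let $\mathbf 1_Y$ and $\mathbf 1_V$ indicate the coordinates of the two series. The Gauss–Markov theorem gives
$$\frac n{v_n}=\min_\mu\,(\mathbf 1_Y+\mu\mathbf 1_V)^\top\Sigma^{-1}(\mathbf 1_Y+\mu\mathbf 1_V).$$
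Let $\mu_n$ be the minimizer, and let $Q_{n,u}$ be the law of $(Z_t+un^{-1/2}(1,\mu_n))_{t\in\mathbb Z}$. This law is stationary and satisfies (1) at $\theta_0+u/\sqrt n$, with residual variance one. Its log likelihood ratio is exactly $u\Xi_n-u^2/(2v_n)$, where $\Xi_n\sim\mathcal N(0,1/v_n)$. It is therefore a stationary submodel with $J=1/\mathcal V_*$. With Lemma 3.1 and Theorem 4.1, this gives $\underline v=\overline v=\mathcal V_*$.

**The estimator.** For a corrected sample mean $T_n$ from Section A.6, orthogonality gives $n\operatorname{Var}(T_n-T_n^*)\to\mathcal V(a,b)-\mathcal V_*$. This can be made arbitrarily small. By the closure property of Section A.2, $T_n^*$ is locally unbiased. Its limit law under $P$ is $\mathcal N(0,\mathcal V_*)$. ∎

### A.8 Proof of Proposition 6.1

Let $T_n$ be the average of the first $Kn$ binary digits of $Z_n$. Under $P$, we have $Z_{t-1}=2Z_t\bmod1$ almost surely. Under contiguous laws $Q_n$, this identity holds for all $2\le t\le n$ with probability tending to one. By stationarity and a union bound over at most $2K$ windows, the same is true for the $Kn$ dates ending at $n$.

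On that event, $T_n$ is the average of $\mathbf 1\{Z_t\ge1/2\}$ over those $Kn$ dates. By (1), these indicators are i.i.d. Bernoulli$(\theta_n)$ under $Q_n$. The central limit theorem gives the stated limit. Hence $\overline v\le1/(4K)$ for every $K$. ∎
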